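# Preferential NP-Logic Systems and the Cost of Model-Equivalence Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model-equivalence reductions between NP-logic systems whose models are the best satisfying assignments under a preference order. For fixed $k>j$, minimal models with $k$ priority levels reduce to minimal models with $j$ levels in size $O(n^{\lceil k/j\rceil})$. It is shown that no poly-time reduction attains a smaller exponent unless NP $\subseteq$ co-NP/poly, even if the target has existential quantifiers and only its free atoms are counted. Moreover, if unsatisfiability needs nondeterministic circuits of size $2^{n^{\Omega(1)}}$, then one preference reduces non-uniformly to another exactly when polynomial-size circuits embed the first order into the second.

## 1 Introduction

Many logics keep only the best of the assignments that satisfy a formula. A best assignment exists whenever the formula is satisfiable. These logics are therefore *NP-systems* in the sense of Shen and Zhao [16]: their model existence problem is in NP. Familiar examples are:

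- minimal models of propositional formulas (PF) and of existentially quantified formulas ($\exists$PF);
- circumscription with varying atoms or with priority levels [13];
- lexicographically least models and Pareto-optimal models.

The following is known about translations between such systems.

- $\exists$PF is a strongest system among those with model checking in NP. Minimal models of $\exists$PF form a strictly stronger NP-system unless NP $=$ co-NP [16]. Strength is measured here by the model-equivalence reductions of Zhao and Kleine Büning [18], which supply a poly-time computable bijection between the sets of models.
- Varying atoms can be removed efficiently if only inference has to be preserved [2]. They cannot be removed by a polynomial, faithful and modular translation [10].
- Priorities can be removed at a cost that is exponential in general [7]. There is also a linear translation into disjunctive logic programs [14], for which model existence is $\Sigma_2^P$-complete.

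The separations in [16], like the compilability results in [1], come from differences in the complexity of reasoning. Comparing the complexity of model checking cannot distinguish two systems for which it is co-NP-complete. Nor does it tell us how large a reduction must be when one exists. It is therefore natural to ask which preferences minimal models of $\exists$PF can express, and at what price.

Section 2 defines preferential systems and gives the upper bounds. Section 3 proves the following.

- Suppose NP $\not\subseteq$ co-NP/poly. Then the optimal size exponent for reducing $k$ priority levels to $j<k$ levels is $\lceil k/j\rceil$ (Theorem 2). For removing varying atoms it is $2$ (Corollary 1).
- Under the same hypothesis, Pareto optimality with $1,2,3,\ldots$ objectives gives a strict hierarchy of NP-systems. Each is incomparable with minimal models of $\exists$PF (Corollary 2).
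- Under a subexponential form of the hypothesis, a non-uniform reduction between two preferences exists if and only if polynomial-size circuits embed one order into the other (Theorem 1).

The lower bounds do not require a reduction to be modular or to keep any of the original atoms. To our knowledge, no tight superlinear bound was known for model-equivalence reductions. The tight bounds of Dell and van Melkebeek [4] say that an instance cannot be shortened, whereas ours say that it must grow.

The proof borrows several ideas. Hard distributions are obtained by minimax, as in [8]; related arguments limit witness isolation [3] and instance compression [5]. We hide information in the satisfiability of instances, in the spirit of [9], and use superimposed codes [11]. Theorem 1 is analogous to the embedding conjecture of Kosub and Wagner for NP-partitions [12], which concerns fixed finite labelled lattices.

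## 2 Preferential System and Model-Equivalence Reduction

As in the examples of [16], a theory $t$ is a formula and an interpretation is a truth assignment to its free atoms. The size $|t|$ counts occurrences of atoms and connectives.

**Definition 1** ([18, 16]). A *reduction* from a system $\mathcal S$ to a system $\mathcal S'$ is a pair $(f,g)$ of poly-time computable functions such that, for every theory $t$ of $\mathcal S$, the map $w\mapsto g(t,w)$ is a bijection from the models of $t$ onto the models of the theory $f(t)$ of $\mathcal S'$. We then write $\mathcal S\preceq_{ptime}\mathcal S'$. If $f$ and $g$ are only required to have polynomial-size circuits, the reduction is *non-uniform* and we write $\mathcal S\preceq_{poly}\mathcal S'$.

Nothing is assumed about $g(t,w)$ when $w$ is not a model, and $g$ need not be efficiently invertible.

**Definition 2.** A *preference* $\sqsubset$ is a poly-time decidable family of strict partial orders, one on each $\{0,1\}^n$. A theory of the system $(\exists\mathrm{PF},\sqsubset)$ is an existentially quantified formula whose free atoms are divided into a list of *ranked* atoms and a list of *varying* atoms. Assignments are compared by applying $\sqsubset$ to their ranked parts. A *solution* is a satisfying assignment, and a *model* is a $\sqsubset$-minimal solution. The quantifier-free theories form the system $(\mathrm{PF},\sqsubset)$.

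Every solution either is a model or lies above a model. So all these systems are NP-systems.

**Example 1.**

1. The empty preference gives PF and $\exists$PF with their classical semantics.
2. Divide the positions into levels $1,\dots,k$ by their residues modulo $k$, and identify strings with sets. Put $a\subset_k b$ if $a\ne b$ and, on the first level where they differ, $a$ is contained in $b$. Let $\mathrm{Min}_k$ and $\exists\mathrm{Min}_k$ be the resulting systems *without* varying atoms. Levels of unequal size are padded with atoms forced to be false, which costs a constant factor. The minimal-model systems of [16] are $\mathrm{Min}_1$ and $\exists\mathrm{Min}_1$. Circumscription with varying atoms is $(\mathrm{PF},\subset_1)$.
3. Read the $d$ residue classes of positions as $d$ binary numbers, called *objectives*. Put $a<_d b$ if $a\neq b$ and no objective is larger on $a$ than on $b$. This is the Pareto preference, and $<_1$ is the lexicographic order.

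**Definition 3.** A preference $\sqsubset$ *embeds* into $\sqsubset'$ if there are maps $e_n:\{0,1\}^n\to\{0,1\}^{N(n)}$, computed by polynomial-size circuits, such that
$$a\sqsubset b\iff e_n(a)\sqsubset' e_n(b).$$
The maps need not be injective.

**Lemma 1.**

1. If $\sqsubset$ embeds into $\sqsubset'$, then $(\mathrm{PF},\sqsubset)\preceq_{poly}(\mathrm{PF},\sqsubset')$ and $(\exists\mathrm{PF},\sqsubset)\preceq_{poly}(\exists\mathrm{PF},\sqsubset')$.
2. For fixed $k\ge2$, $(\mathrm{PF},\subset_{k-1})\preceq_{ptime}\mathrm{Min}_k$ with $|f(t)|=O(|t|)$.
3. For fixed $k\ge j\ge1$, $\mathrm{Min}_k\preceq_{ptime}\mathrm{Min}_j$ with $|f(t)|=O(|t|^{\lceil k/j\rceil})$.

**Proof.** (1) Add an atom and a defining equivalence for every gate and every output of the circuit for $e_n$. Rank the outputs and let all other free atoms vary. Each solution extends uniquely, and the order between solutions is unchanged.

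(2) As in [16, Lemma 2], give each varying atom $z$ a partner $z'$ with $z'\leftrightarrow\neg z$. Put both on level $k$. Distinct solutions that agree on the first $k-1$ levels are then incomparable.

(3) Pad every level to $n=|t|$ atoms. We first merge $q$ levels into one. By induction on $q$ we construct:

- an injective map $e$ into the assignments to a set $Y$ of $O(n^q)$ atoms, with $a\subset_q b$ if and only if $e(a)\subsetneq e(b)$;
- a formula $\mathrm{Im}(Y)$ of size $O(n^q)$ that defines the image of $e$;
- for each old atom $x$, a formula $\mathrm{dec}_x(Y)$ of size $O(n^{q-1})$ whose value at $e(a)$ is $a(x)$.

For $q=1$ take the identity. For $q>1$, let $x_1,\dots,x_n$ be the first level, and let $e',Y',\mathrm{Im}',\mathrm{dec}'$ belong to the remaining levels. The set $Y$ consists of $x_1,\dots,x_n$, atoms $T_{i,v}$ for $0\le i\le n$ and $0\le v\le n+1$, and copies $Y_0,\dots,Y_n$ of $Y'$.

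Suppose $a$ has $w$ ones on the first level and has remaining part $a'$. Then $e(a)$ keeps the first level, and makes $T_{i,v}$ true exactly when at least $v$ of $x_1,\dots,x_i$ are true. It sets $Y_v$ to all ones for $v<w$, to $e'(a')$ for $v=w$, and to all zeros for $v>w$.

If the first level of $a$ is a proper subset of that of $b$, then $e(a)\subsetneq e(b)$. If the first levels are equal, the comparison is decided by $e'$. In the remaining case $e(a)\not\subseteq e(b)$.

Write $Q_v=T_{n,v}\wedge\neg T_{n,v+1}$. The formula $\mathrm{Im}$ contains the boundary values of $T$ and the equivalences
$$T_{i,v}\leftrightarrow \big(T_{i-1,v}\vee(T_{i-1,v-1}\wedge x_i)\big).$$
For each $0\le v\le n$ it also contains
$$T_{n,v+1}\to\bigwedge_{y\in Y_v}y,\qquad \neg T_{n,v}\to\bigwedge_{y\in Y_v}\neg y,\qquad Q_v\to\mathrm{Im}'(Y_v).$$
Put $\mathrm{dec}_x=x$ on the first level, and $\mathrm{dec}_x=\bigvee_v(Q_v\wedge\mathrm{dec}'_x(Y_v))$ elsewhere. The size bounds follow.

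Finally, divide the $k$ levels into $j$ consecutive groups of at most $\lceil k/j\rceil$ levels, and merge each group. Replace each atom $x$ of $t$ by $\mathrm{dec}_x$ and conjoin the $j$ image formulas. The old and new solutions form isomorphic orders. ∎

## 3 Lower Bounds for Preferential Systems

We use two hypotheses.

- **(H)** NP $\not\subseteq$ co-NP/poly. This is the hypothesis of Theorem 3 in [16].
- **(H⁺)** For some $\delta>0$ and all large $n$, nondeterministic circuits recognizing the unsatisfiable formulas of bit length $n$ have size at least $2^{n^\delta}$.

The plan is to build a theory in which each solution needs witnesses for its own set of satisfiability instances. When a reduction is given one or two solutions, it cannot tell whether any others exist. It must therefore order their images correctly even when all solutions are present.

Fix a paddable encoding of circuits. For $\alpha,y\in\{0,1\}^\ell$, call $y$ a *witness* for $\alpha$ if $\alpha$ encodes a circuit and $y$ is a satisfying input followed by zeros. Let $U_\ell$ be the set of $\alpha$ with no witness, and $V_\ell$ the set of $\alpha$ with exactly one.

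**Definition 4.** A length $\ell$ is *$s$-hard* if there are distributions $\mu_0$ on $U_\ell$ and $\mu_1$ on $V_\ell$ such that every nondeterministic circuit $D$ of size at most $s$ satisfies
$$\Pr_{\mu_1}[D\text{ accepts}]\ \ge\ \Pr_{\mu_0}[D\text{ accepts}]-1/s.$$

**Lemma 2.**

1. Suppose (H). Then for every constant $C\ge 1$, infinitely many $\ell$ are $\ell^C$-hard.
2. Suppose (H⁺). Then for some $\gamma>0$, all large $\ell$ are $2^{\ell^\gamma}$-hard.

**Proof.** Let $\ell$ be large and not $s$-hard, where $s\ge\ell$. Consider the finite game in which one player picks $(u,v)\in U_\ell\times V_\ell$, and the other picks a nondeterministic circuit $D$ of size at most $s$ and receives $D(u)-D(v)$. By the minimax theorem, some distribution on circuits has expected payoff above $1/s$ against every pair.

By Hoeffding's inequality and a union bound, some list of $O(\ell s^2)$ circuits approximates the acceptance probability of this distribution within $1/(3s)$ on all $2^\ell$ inputs. A threshold on the number of accepting circuits then accepts all of $U_\ell$ and rejects all of $V_\ell$. Thresholds are monotone, so this test has a nondeterministic circuit of size $s^{O(1)}$.

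Valiant and Vazirani [17] give a randomized poly-time map from formulas of length $n$ to circuits. It preserves unsatisfiability, and it sends a satisfiable formula to a uniquely satisfiable circuit with probability $\Omega(1/n)$. Fix $O(n^2)$ random strings such that, for each satisfiable formula of length $n$, at least one of them succeeds.

For an absolute constant $C_0$, the resulting circuits can be padded to length $\ell$ whenever $n^{C_0}\le\ell$. A formula is unsatisfiable exactly when our test accepts all its images. Thus unsatisfiability at these lengths $n$ has nondeterministic circuits of size $s^{O(1)}$. Both claims follow, the second with any positive $\gamma<\delta/C_0$. ∎

**Lemma 3.** Let $\Sigma=\{0,1\}^4$. For every $n\geq1$ there is a map $E_n:\{0,1\}^n\to\Sigma^n$, with circuits of size $n(\log (n+2))^{O(1)}$, such that the images of distinct strings agree in fewer than $n/2$ positions.

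**Proof.** A random $4n\times n$ Toeplitz matrix over $\mathrm{GF}(2)$ sends each nonzero vector to a uniform element of $\Sigma^n$. That element has at least $n/2$ zero symbols with probability at most $2^n16^{-n/2}=2^{-n}$. So some matrix works for all $2^n-1$ nonzero vectors. Applying a Toeplitz matrix is a polynomial multiplication over $\mathrm{GF}(2)$, which has circuits of the stated size [15]. ∎

The next lemma is the main step. An atom *changes* on a set of assignments if it takes both truth values there.

**Lemma 4.** Let $(f,g)$ be a non-uniform reduction from $(\mathrm{PF},\sqsubset)$ to $(\exists\mathrm{PF},\sqsubset')$. There is a polynomial $p$ with the following property. Let $n,r\ge1$, let $\emptyset\ne A\subseteq\{0,1\}^n$, and let $\ell\ge2$ be $s$-hard for some $s\ge|A|^2p(n+r+\ell)$. Then there are a theory $t$ with
$$|t|\le(n+r)\big(\ell\log(n+r)\big)^{O(1)},$$
where the implied constant is absolute, and sets $B_a$ $(a\in A)$ of solutions of $f(t)$ such that:

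1. for $x\in B_a$ and $x'\in B_b$, we have $x\sqsubset'x'$ if and only if $a\sqsubset b$;
2. at least $r$ atoms change on each $B_a$;
3. a circuit of size $p(n+r+\ell)$ maps each $a\in A$ to an element of $B_a$.

**Proof.** *The theory.* Put $m=n+2r+2$ and $L=2n+m$. A *label* is a pair $c=(a,z)\in\{0,1\}^n\times\{0,1\}^m$. Labels are compared by their first components. Define
$$E(c)=E_n(a)E_{n+m}(az)\in\Sigma^L,\qquad I=\{1,\dots,L\}\times\Sigma,\qquad S_c=\{(i,E(c)_i):1\le i\le L\}.$$
Also let $J_a=\bigcup_zS_{(a,z)}$. By Lemma 3, the second and first parts of the codeword give, respectively:

- if $S_{c''}\subseteq S_c\cup S_{c'}$, then $c''\in\{c,c'\}$;
- $S_c\subseteq J_a$ if and only if the first component of $c$ is $a$.

Let $\bar\alpha=(\alpha_\iota)_{\iota\in I}$ be a family of strings of length $\ell$. Consider a circuit that takes a label $c=(a,z)$ and strings $y_1,\dots,y_L$, and checks that each $y_i$ is a witness for $\alpha_{(i,E(c)_i)}$. Let $t=t(\bar\alpha)$ say that this circuit accepts, using one defining equivalence for each gate. The atoms of $a$ are ranked and all others vary. This theory has the required size.

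For $J\subseteq I$, let $\Pr_J$ refer to drawing the $\alpha_\iota$ independently, from $\mu_1$ if $\iota\in J$ and from $\mu_0$ otherwise. Then $t$ has exactly one solution $w_c$ for each label with $S_c\subseteq J$, and no other solutions. For these labels put
$$x_c=g(t,w_c).$$
Computing $x_c$ requires only $c$, $\bar\alpha$ and the witnesses indexed by $S_c$.

*Enlarging $J$.* Put $\varepsilon=|I|/s$. Suppose a nondeterministic circuit of size at most $s$ recognizes an event $\mathcal E$ from $\bar\alpha$ and the witnesses indexed by $J$. Then
$$\Pr\nolimits_{J'}[\mathcal E]\ge\Pr\nolimits_J[\mathcal E]-\varepsilon\qquad\text{for all }J'\supseteq J.\tag{$*$}$$
To see this, switch the coordinates in $J'\setminus J$ from $\mu_0$ to $\mu_1$ one at a time. The other instances and the witnesses indexed by $J$ are independent of the switched coordinate, so they may be hardwired. By Definition 4, each switch loses at most $1/s$.

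*Four events.* Each event below includes the requirement that the strings it mentions are assignments to the free atoms of $f(t)$. Each has circuits of size polynomial in $n+r+\ell$, and we take $p$ above this size. Only the first event needs nondeterminism.

**(E1)** *$x_c$ is a solution of $f(t)$.*

Under $\Pr_{S_c}$, the only solution of $t$ is $w_c$, so $x_c$ is a model of $f(t)$. By $(*)$, the event has probability at least $1-\varepsilon$ under every $\Pr_J$ with $J\supseteq S_c$.

**(E2)** For $c\sqsubset c'$: *either $x_c=x_{c'}$ or $x_c\sqsubset'x_{c'}$.*

Under $\Pr_{S_c\cup S_{c'}}$, the only model of $t$ is $w_c$. Hence the only model of $f(t)$ is $x_c$, and every other solution of $f(t)$ lies above it. By (E1), $x_{c'}$ is a solution with probability at least $1-\varepsilon$. A second application of $(*)$ shows that (E2) has probability at least $1-2\varepsilon$ under $\Pr_I$.

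**(E3)** For distinct incomparable $c,c'$: *$x_c$ and $x_{c'}$ are distinct and incomparable.*

Under $\Pr_{S_c\cup S_{c'}}$, both $w_c$ and $w_{c'}$ are models, so their images are distinct models. Thus the event has probability at least $1-\varepsilon$ under $\Pr_I$.

For the last event, let $z_0=0^m$. Choose $z_1,\dots,z_r\in\{0,1\}^m$ uniformly, independently of each other and of $\bar\alpha$.

**(E4)** *At least $r$ atoms change on $B_a:=\{x_{(a,z_0)},\dots,x_{(a,z_r)}\}$.*

Under $\Pr_{J_a}$, every $w_{(a,z)}$ is a model, so $z\mapsto x_{(a,z)}$ is injective. Suppose fewer than $r$ atoms change on the strings chosen so far. Then fewer than $2^r$ values of $z$ fail to make a further atom change. So (E4) fails with probability at most $r2^{r-m}\le2^{-n-2}$. Apply $(*)$ for each fixed $z_1,\dots,z_r$ and average. Under $\Pr_I$, the failure probability is at most $2^{-n-2}+\varepsilon$.

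*Conclusion.* Let $W=A\times\{z_0,\dots,z_r\}$ and $K=|A|(r+1)$. Under $\Pr_I$, the probability that one of (E1)–(E3) fails for labels in $W$, or that (E4) fails for some $a\in A$, is at most
$$4\varepsilon K^2+1/4.$$
This is less than $1$ once $p(n+r+\ell)\ge8|I|(r+1)^2$. Fix an outcome in which all these events hold.

By (E1), the sets $B_a$ consist of solutions. Property (2) is (E4). For property (3), hardwire $\bar\alpha$ and all its witnesses, and compute $x_{(a,z_0)}$.

For property (1), let $c\sqsubset c'$ be labels in $W$. By (E4), $W$ contains a label $c''\ne c$ with the same first component as $c$. If $x_c=x_{c'}$, then (E2) for $c'',c'$ gives $x_{c''}=x_c$ or $x_{c''}\sqsubset'x_c$. This contradicts (E3). Hence $x_c\sqsubset'x_{c'}$ by (E2). The converse implication follows from (E3) and the asymmetry of $\sqsubset'$. ∎

**Theorem 1.** Suppose (H⁺). For any preferences $\sqsubset$ and $\sqsubset'$, the following are equivalent.

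1. $\sqsubset$ embeds into $\sqsubset'$.
2. $(\mathrm{PF},\sqsubset)\preceq_{poly}(\mathrm{PF},\sqsubset')$.
3. $(\exists\mathrm{PF},\sqsubset)\preceq_{poly}(\exists\mathrm{PF},\sqsubset')$.
4. $(\mathrm{PF},\sqsubset)\preceq_{poly}(\exists\mathrm{PF},\sqsubset')$.

**Proof.** By Lemma 1, (1) implies (2) and (3). Each of these implies (4).

Assume (4). Take $A=\{0,1\}^n$, $r=1$ and $\ell=(n+n_0)^{\lceil2/\gamma\rceil}$, with $\gamma$ from Lemma 2. If the constant $n_0$ is large enough, then for every $n$ the length $\ell$ is $2^{\ell^\gamma}$-hard and $2^{\ell^\gamma}\ge4^np(n+1+\ell)$. Apply Lemma 4, and let $e_n(a)$ be the ranked part of the assignment computed in property (3). By property (1), this is an embedding. ∎

So under (H⁺), existential quantifiers never help one preference to simulate another. To obtain exact exponents, we need an order that cannot be spread economically over several levels.

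For $h\ge2$, let $F_h=\{1,\dots,2h\}$, with $v$ below $v'$ if $v'\ge v+2$. Its incomparability graph is the path $1,2,\dots,2h$, and its odd elements form a chain. Order $F_h^{k-1}$ lexicographically: two tuples are compared in $F_h$ at the first entry where they differ.

**Lemma 5.** Let $k>j\ge1$ and $q=\lceil k/j\rceil$. Suppose that sets $B_a\subseteq\{0,1\}^N$, for $a\in F_h^{k-1}$, satisfy:

- for $x\in B_a$ and $x'\in B_b$, we have $x\subset_jx'$ if and only if $a$ is below $b$;
- at least $h$ atoms change on each $B_a$.

Then $N\ge h^q/(2j^2k)$.

**Proof.** Regard the tuples over $F_h$ of lengths $0,\dots,k-1$ as the nodes of a tree. For a node $u$, let $B_u$ be the union of the $B_a$ over the leaves $a$ extending $u$.

For an inner node $u$, let $\lambda(u)$ be the first level containing an atom that changes on $B_u$. For a leaf $a$, let $\lambda(a)$ be a level containing at least $h/j$ atoms that change on $B_a$. Then $\lambda$ is nondecreasing along every path from the root.

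We claim that, for every node $u$, at least $h/(2j)$ atoms of level $\lambda(u)$ change on $B_u$. Only inner nodes need an argument. Choose $x_v\in B_{uv}$ for each $v\in F_h$, not all equal on level $\lambda(u)$. This is possible: if two strings that differ on this level belong to the same child, then a string from any other child differs from one of them.

Group the indices $v$ according to the part of $x_v$ on level $\lambda(u)$, and let $M\subsetneq F_h$ be one of the classes. All $x_v$ agree on the earlier levels. So an index outside $M$ is comparable with all elements of $M$ or with none.

Some $v\notin M$ is adjacent on the path to an element of $M$, and hence to all of them. If $|M|\ge2$, this forces $M=\{v-1,v+1\}$. Since $2h\geq4$, one of $v-2,v+2$ belongs to $F_h$. It is adjacent to exactly one element of $M$, a contradiction.

Thus every class is a singleton. The parts of $x_1,x_3,\dots,x_{2h-1}$ on level $\lambda(u)$ therefore form a strict chain of sets. At least $h-1\ge h/2$ atoms change along it, which proves the claim.

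Call a node *odd* if all its entries are odd. The path to an odd leaf has $k$ nodes, so $\lambda$ has a constant value $\lambda_0$ on $q$ consecutive depths $i,\dots,i+q-1$. One pair $(i,\lambda_0)$ works for at least a fraction $1/(jk)$ of the odd leaves. By averaging, there is an odd node $u$ of depth $i$ with $\lambda(u)=\lambda_0$ that has at least $h^{q-1}/(jk)$ odd descendants $u'$ of depth $i+q-1$ with $\lambda(u')=\lambda_0$.

Let $u'$ and $u''$ be two of these descendants, with $u'$ lexicographically first. Then $x\subset_jx'$ for all $x\in B_{u'}$ and $x'\in B_{u''}$. Since $q\ge2$, the node $u$ is inner, so $x$ and $x'$ agree before level $\lambda_0$. Hence an atom of level $\lambda_0$ that is true somewhere on $B_{u'}$ is true everywhere on $B_{u''}$.

No atom of this level can therefore change on both sets. Adding the bounds from the claim gives
$$N\ge\frac{h^{q-1}}{jk}\cdot\frac h{2j}.\qquad∎$$

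**Theorem 2.** Fix $k>j\ge1$ and let $q=\lceil k/j\rceil$. Let $\mathcal S$ be $\mathrm{Min}_k$ or $(\mathrm{PF},\subset_{k-1})$.

1. $\mathcal S\preceq_{ptime}\mathrm{Min}_j$ by a reduction with $|f(t)|=O(|t|^q)$.
2. Suppose (H), and let $0<\eta<1$. Then there is no reduction from $\mathcal S$ to $\exists\mathrm{Min}_j$, uniform or not, in which $f(t)$ has $O(|t|^{q-\eta})$ free atoms.

**Proof.** (1) This follows from Lemma 1(2) and (3).

(2) By Lemma 1(2), it suffices to treat $\mathcal S=(\mathrm{PF},\subset_{k-1})$. Suppose such a reduction exists. Let $h=\ell^C$, for an integer constant $C$ chosen below.

Represent each element of $F_h$ by the set of elements below or equal to it. This identifies $F_h^{k-1}$ with a suborder $A$ of $(\{0,1\}^n,\subset_{k-1})$, where $n=2h(k-1)$. Take $r=h$. The quantity $|A|^2p(n+r+\ell)$ is polynomial in $\ell$, so by Lemma 2(1) we can apply Lemma 4 for infinitely many $\ell$.

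For large such $\ell$, the resulting theory satisfies $|t|\le h\ell^{C_1}$, where $C_1$ does not depend on $C$. All free atoms of $f(t)$ are ranked, so Lemma 5 gives
$$\frac{h^q}{2j^2k}=O\big((h\ell^{C_1})^{q-\eta}\big).$$
Hence $\ell^{C\eta}=O(\ell^{C_1q})$ for infinitely many $\ell$. This is false when $C>C_1q/\eta$. ∎

**Corollary 1.** Varying atoms can be removed from circumscription by a poly-time model-equivalence reduction of quadratic size. Suppose (H). Then no such reduction has size $O(|t|^{2-\eta})$ for any $\eta>0$.

**Proof.** Take $k=2$ and $j=1$ in Theorem 2. ∎

**Corollary 2.** Suppose (H). Then for all $d,j\ge1$:

1. $(\mathrm{PF},<_{d+1})\not\preceq_{poly}(\exists\mathrm{PF},<_d)$;
2. $\mathrm{Min}_1\not\preceq_{poly}(\exists\mathrm{PF},<_d)$;
3. $(\mathrm{PF},<_1)\not\preceq_{poly}\exists\mathrm{Min}_j$.

**Proof.** (1) We use the standard example of Dushnik and Miller [6]. For $1\le i\le d+1$, let $a_i$ have value $1$ in objective $i$ and $0$ elsewhere. Let $b_i$ have value $0$ in objective $i$ and $2$ elsewhere. The $a_i$ are pairwise incomparable, and $a_i<_{d+1}b_{i'}$ exactly when $i\ne i'$.

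Given a reduction, apply Lemma 4 to this fixed set, with $r=1$ and a large $\ell$ supplied by Lemma 2(1). We obtain vectors $a'_i,b'_i\in\mathbb N^d$ with the same order relations. We have $a'_i\ne b'_i$, because any other $a'_{i'}$ lies below $b'_i$ but not below $a'_i$. So some objective is larger on $a'_i$ than on $b'_i$.

Two indices $i\ne i'$ must share such an objective $\pi$. This gives the contradiction
$$\pi(b'_i)<\pi(a'_i)\le\pi(b'_{i'})<\pi(a'_{i'})\le\pi(b'_i).$$

(2) Every finite order is a suborder of $\subset_1$. So the same argument excludes a reduction from $(\mathrm{PF},\subset_1)$. That system reduces to $\mathrm{Min}_1$ by Theorem 2(1).

(3) Given a reduction, take $n=\ell$ and $r=1$ in Lemma 4. Then $f(t)$ has $N\le\ell^{C}$ free atoms, where the integer $C$ does not depend on $A$. A $\subset_j$-chain has at most $(N+1)^j$ elements, since its members have distinct vectors of level cardinalities.

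Choose $A$ to be a $<_1$-chain with $\ell^{Cj+1}$ elements. By Lemma 2(1), Lemma 4 applies for infinitely many $\ell$ and produces an equally long $\subset_j$-chain. This is impossible for large $\ell$. ∎

Adding a constant objective reduces $(\mathrm{PF},<_d)$ to $(\mathrm{PF},<_{d+1})$. Under (H), these systems therefore form a strictly increasing chain, and each is incomparable with both $\mathrm{Min}_1$ and $\exists\mathrm{Min}_1$.

Finally, the hypothesis of Theorem 2 cannot be weakened, and Corollary 2(3) does not extend to the poly-space reductions of [16].

**Proposition 1.**

1. If (H) fails, then $\mathrm{Min}_k$ has a non-uniform reduction to $\exists\mathrm{Min}_j$ with $O(|t|)$ free atoms. So the conclusion of Theorem 2(2) is equivalent to (H).
2. If $f$ may use polynomial space, then $(\mathrm{PF},<_1)$ reduces to $\mathrm{Min}_1$ in linear size.

**Proof.** (1) Model checking for $\mathrm{Min}_k$ is in co-NP. If (H) fails, it has polynomial-size nondeterministic circuits. Substitute $t$ into such a circuit, and quantify its guesses and gates existentially. The solutions of the resulting formula are the models of $t$. Giving every free atom a complementary partner on the same level makes all solutions minimal.

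(2) Use polynomial space to find the least ranked part of a solution, if there is one, and conjoin literals that fix it. Then add complementary partners as in (1). ∎

## 4 Conclusion and Future Work

Unless NP $\subseteq$ co-NP/poly, reducing $k$ priority levels to $j<k$ levels has size exponent exactly $\lceil k/j\rceil$. Under the same hypothesis, lexicographic and Pareto preferences have no poly-time reduction to minimal models of $\exists$PF. Under (H⁺), non-uniform reducibility between preferences coincides with embeddability of their orders.

It remains open whether (H) suffices for Theorem 1. We also do not know whether P $\ne$ NP suffices for Theorem 2(2) when the reduction is uniform and its target is quantifier-free.
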